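# A SHORT PROOF OF SUPERLINEAR CONVERGENCE FOR A GENERALIZED NEWTON METHOD ON K-K-T EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saito's generalized Newton method solves the Karush-Kuhn-Tucker equations using approximate inverses of the Jacobian matrix. His main theorem states that, under his Lipschitz, regularity and smallness assumptions (A1)-(A6), the iterates starting in a prescribed ball about the solution stay in that ball and converge superlinearly. We prove this from one matrix inequality and one induction. The algorithm and the ball are unchanged, and only a part of (A6) is used.

*Mathematics Subject Classification.* Primary 65K05; Secondary 65H10, 90C30.

*Key words and phrases.* K-K-T point, generalized Newton method, Schulz iteration, superlinear convergence.

## 1 Introduction

Let $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ be of class $C^2$. For the problem

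$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\quad x\ge 0, \tag{1}$$

Saito [7] solves the Karush-Kuhn-Tucker (K-K-T) equations by a method which he attributes to Noda and coauthors (see [5]). At the $k$-th stage, an approximate inverse of the Jacobian matrix is improved by $k$ steps of the Schulz iteration [8]. The first $N$ stages start from fresh approximations. Each later stage inherits its starting matrix from the stage before. The main result, [7, Theorem 2], says that under the assumptions recalled in Section 2 the iterates remain in a given ball $D$ and converge superlinearly.

The argument in [7] goes through a perturbation bound for the Jacobian matrix, a Neumann series, and estimates of the distance between approximate and exact inverses. The inherited matrices require a further theorem, which compares successive step lengths and solves a quadratic inequality to determine $N$. Our proof replaces this chain by a single inequality for the residual $I-VJ$ of an approximate inverse $V$ of the Jacobian matrix $J$ (Lemma 2). Integrated along a segment, this inequality bounds the next error. Evaluated at the next iterate, it shows that the inherited matrix is good enough.

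The ingredients have a long history. The squaring of the residual is due to Schulz [8]. The method with one Schulz step per stage was studied by Ulm [9], Hald [4] and Păvăloiu [6], and a joint induction on the iterate and the residual is customary for it. Measuring the variation of $J$ after multiplication by $J^{-1}$ is the affine invariant approach of Deuflhard and Heindl [1]. A one-step estimate of the same kind as (6) below is in Ferreira and Gonçalves [2, Lemma 13]. Their convergence theorem assumes a bound on the residual at every stage, whereas here that bound has to be proved.

We add two observations. An entrywise estimate of $J$ makes these ideas apply on the whole ball $D$ with Saito's constants, and three fresh stages are always enough. No result of the cited works is used in the proofs.

## 2 Preliminaries and Notations

For a vector or a matrix, $\|\cdot\|$ is the sum of the absolute values of the entries, as in [7]. We also use the operator norm $|A|=\max_j\sum_i|a_{ij}|$ induced by this vector norm. Both matrix norms are submultiplicative, and

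$$|I|=1,\qquad |A|\le\|A\|,\qquad |AB|\le\|A\|\max_{i,j}|b_{ij}|. \tag{2}$$

The last inequality holds because the $j$-th column of $AB$ has norm at most $\sum_{i,q}|a_{iq}||b_{qj}|$.

For $w=(x,y,z)\in\mathbf R^n\times\mathbf R^m\times\mathbf R^n$, put $K(w)=f(x)+y^Tg(x)-z^Tx$, $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and

$$r(w)=\begin{pmatrix}\nabla_xK(w)\\ g(x)\\ Zx\end{pmatrix},\qquad
J(w)=\nabla r(w)=\begin{pmatrix}\nabla_x^2K(w)&\nabla g(x)^T&-I\\ \nabla g(x)&O&O\\ Z&O&X\end{pmatrix}.$$

Fix a K-K-T point $w^*=(x^*,y^*,z^*)$ of (1), so that $r(w^*)=0$. Given $\varepsilon>0$ and $0<\rho<1$, write

$$D=\{w:\|w-w^*\|\le\varepsilon\},\qquad I^*=\{i:x_i^*=0\}.$$

**Assumption.** The hypotheses of [7] are as follows.

(A1) There are $L_1,L_2>0$ such that, for $(x,y,z),(x',y',z')\in D$,

$$\begin{aligned}
\|\nabla^2f(x)-\nabla^2f(x')\|&\le L_1\|x-x'\|,\\
\|\nabla_x^2(y^Tg(x))-\nabla_x^2(y'^Tg(x'))\|&\le L_2(\|x-x'\|+\|y-y'\|).
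\end{aligned}$$

(In [7] this is written for $z=z'$. The two forms are equivalent, since replacing $z$ by $z^*$ keeps a point in $D$.)

(A2) $z_i^*>0$ for $i\in I^*$.

(A3) $\nabla_x^2K(w^*)$ is positive definite.

(A4) The gradients of $g_1,\dots,g_m$ at $x^*$ and the unit vectors $e_i$, $i\in I^*$, are linearly independent.

(A5) $m\le|I^*|$.

(A6) $J$ is invertible on $D$, and the constants

$$B_1=\max_{w\in D}\|J(w)\|,\qquad B_2=\max_{w\in D}\|J(w)^{-1}\|,$$

$$M=L_1+L_2(1+2n\varepsilon)+1,\qquad B_3=\frac{B_2(M\varepsilon+B_1)}{1-M\varepsilon B_2},$$

together with an integer $N$, satisfy

$$M\varepsilon B_2<1,\qquad B_3\rho+\varepsilon L_5<\sqrt2-1,\qquad N\ge3.$$

Here $L_5$ is a nonnegative constant whose value plays no role for us. In [7], (A6) also requires $\varepsilon<1$ and a further lower bound on $N$. We need neither.

Put $L=\max\{L_1+L_2,1\}$. Besides (A1), our theorem uses only the following condition.

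(B) $J$ is invertible on $D$, and

$$L\varepsilon B_2\le1,\qquad B_1B_2\rho^2\le\tfrac1{11},\qquad N\ge3.$$

Condition (A6) implies (B). Indeed, $L\le M$ and $B_3\ge B_1B_2\ge\|I\|\ge2$, so that

$$B_1B_2\rho^2\le\tfrac12(B_3\rho)^2<\tfrac12(\sqrt2-1)^2<\tfrac1{11}.$$

The next lemma serves only to show that these conditions can be met by taking $\varepsilon$ and $\rho$ small. Its proof is the classical one (cf. [3]).

**Lemma 1** *If* (A2)-(A4) *hold, then $J(w^*)$ is invertible.*

**Proof.** Let $(a,b,c)$ be in the kernel of $J(w^*)$:

$$\nabla_x^2K(w^*)a+\nabla g(x^*)^Tb=c,\qquad \nabla g(x^*)a=0,\qquad z_i^*a_i+x_i^*c_i=0\quad(1\le i\le n).$$

By (A2) and $x_i^*z_i^*=0$, we have $a_i=0$ for $i\in I^*$ and $c_i=0$ for $i\notin I^*$. Hence $a^Tc=0$. Multiplying the first equation by $a^T$ and using (A3) gives $a=0$. Then $\nabla g(x^*)^Tb=\sum_{i\in I^*}c_ie_i$, and (A4) gives $b=0$ and $c=0$. ∎

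## 3 Algorithm of the Generalized Newton Method

We write $J_k=J(w^{(k)})$. The algorithm of [7] is the following.

**Algorithm.** Start from any $w^{(1)}\in D$ and repeat three steps for $k=1,2,\dots$.

*Step 1.* If $k\le N$, take any matrix $V^{(0)}(k)$ with $\|J_kV^{(0)}(k)-I\|\le\rho$. If $k>N$, take $V^{(0)}(k)=V_{k-1}$.

*Step 2.* Set $V_k=V^{(k)}(k)$, where

$$V^{(p)}(k)=V^{(p-1)}(k)\,[\,2I-J_kV^{(p-1)}(k)\,],\qquad p=1,\dots,k.$$

*Step 3.* Set $w^{(k+1)}=w^{(k)}-V_k\,r(w^{(k)})$.

Since $I-V(2I-JV)J=(I-VJ)^2$, Step 2 gives

$$I-V_kJ_k=\bigl(I-V^{(0)}(k)J_k\bigr)^{2^k}. \tag{3}$$

When $w^{(k)}\in D$, the right side equals $J_k^{-1}\bigl(I-J_kV^{(0)}(k)\bigr)^{2^k}J_k$. Under (B) we therefore have

$$|I-V_kJ_k|\le B_1B_2\rho^{2^k}\le\tfrac1{11}\qquad\text{if } k\le N \text{ and } w^{(k)}\in D. \tag{4}$$

## 4 Superlinear Convergence

We first estimate how well an approximate inverse at one point serves at another.

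**Lemma 2** *Assume* (A1) *and* (B). *Let $w,w'\in D$, let $V$ be any square matrix of order $2n+m$, and put $\eta=|I-VJ(w)|$. Then*

$$|I-VJ(w')|\le\eta+(1+\eta)\frac{\|w-w'\|}{\varepsilon}. \tag{5}$$

**Proof.** Varying only $y_i$ in (A1) gives $\|\nabla^2g_i(x)\|\le L_2$ in the interior of $D$, and hence on $D$ by continuity. As $D$ is convex, the entries of $\nabla g$ are $L_2$-Lipschitz on $D$. The entries of $\nabla_x^2K$ are $(L_1+L_2)$-Lipschitz by (A1), and those of $X$ and $Z$ are $1$-Lipschitz. Thus every entry of $J$ is $L$-Lipschitz, and (2) and (B) give

$$\bigl|J(w)^{-1}(J(w)-J(w'))\bigr|\le B_2L\|w-w'\|\le\|w-w'\|/\varepsilon.$$

Now (5) follows from $|VJ(w)|\le1+\eta$ and the identity

$$I-VJ(w')=I-VJ(w)+VJ(w)\cdot J(w)^{-1}(J(w)-J(w')).\qquad∎$$

**Theorem** *Assume* (A1)-(A6), *or only* (A1) *and* (B). *Then, for every $w^{(1)}\in D$ and every choice of matrices allowed in Step 1, all $w^{(k)}$ lie in $D$, and*

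$$\|w^{(k+1)}-w^*\|\le c_k\|w^{(k)}-w^*\|,\qquad\text{where } 0\le c_k\le\tfrac7{11}\ \text{ and }\ c_k\to0.$$

*In particular $w^{(k)}\to w^*$, and either $w^{(k)}=w^*$ for all large $k$ or*

$$\lim_{k\to\infty}\frac{\|w^{(k+1)}-w^*\|}{\|w^{(k)}-w^*\|}=0.$$

**Proof.** Put $t_k=\|w^{(k)}-w^*\|/\varepsilon$ and $\eta_k=|I-V_kJ_k|$. Step 3 and $r(w^*)=0$ give

$$w^{(k+1)}-w^*=\int_0^1\Bigl[I-V_kJ\bigl(w^{(k)}+s(w^*-w^{(k)})\bigr)\Bigr](w^{(k)}-w^*)\,ds.$$

If $w^{(k)}\in D$, then by (5) the matrix in brackets has operator norm at most $\eta_k+(1+\eta_k)st_k$. Hence

$$t_{k+1}\le c_kt_k,\qquad\text{where } c_k=\eta_k+\tfrac12(1+\eta_k)t_k. \tag{6}$$

We show by induction that

$$t_k\le\left(\tfrac7{11}\right)^{k-1},\qquad \eta_k\le\tfrac1{11}. \tag{7}$$

For $k=1$ this follows from $w^{(1)}\in D$ and (4). Suppose that (7) holds for $k$. Then $w^{(k)}\in D$ and $c_k\le\frac1{11}+\frac6{11}=\frac7{11}$. So (6) gives the bound for $t_{k+1}$, and $w^{(k+1)}\in D$.

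If $k<N$, the bound for $\eta_{k+1}$ is (4). If $k\ge N$, then $k\ge3$, and

$$\frac{\|w^{(k+1)}-w^{(k)}\|}{\varepsilon}\le t_k+t_{k+1}\le\left(\tfrac7{11}\right)^2+\left(\tfrac7{11}\right)^3=\tfrac{882}{1331}<\tfrac23.$$

Thus (5) gives $|I-V_kJ_{k+1}|\le\frac1{11}+\frac{12}{11}\cdot\frac23=\frac9{11}$. Since $V^{(0)}(k+1)=V_k$ and $(9/11)^4<1/2$, identity (3) yields

$$\eta_{k+1}\le\left(\tfrac9{11}\right)^{2^{k+1}}\le\left(\tfrac9{11}\right)^{16}<\tfrac1{11}. \tag{8}$$

This proves (7) for all $k$. Finally, $t_k\to0$ by (7) and $\eta_k\to0$ by (8), so $c_k\to0$. ∎

**Remarks.** (i) Under the same assumptions $V_k\to J(w^*)^{-1}$, because (5) with $w'=w^*$ gives

$$|I-V_kJ(w^*)|\le\eta_k+(1+\eta_k)t_k\to0.$$

(ii) The proof of [7, Theorem 1] uses $\|J_kV^{(0)}(k)-I\|\le\rho$ for every $k$. Step 1 supplies this for $k\le N$, and [7, Theorem 3] addresses $k=N+1$. Our proof never has to recover the tolerance $\rho$, since the fixed bound $9/11$ suffices. This is why the further lower bound on $N$ disappears. We neither use nor assert the quantitative estimates of those two theorems.

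(iii) The estimate of $J$ in Lemma 2 is made entry by entry for a reason. The corresponding bound for the sum of all entries in [7, Lemma 2] is

$$\|J(w)-J(w^*)\|\le\bigl(L_1+L_2+1+2nL_2\|x-x^*\|\bigr)\|w-w^*\|,$$

and it can fail. Take

$$f=x_1+\tfrac12x_1^2+\tfrac12(x_2-1)^2,\qquad g=x_2^2-1,$$

with $x^*=(0,1)$, $y^*=0$ and $z^*=(1,0)$. Then (A1)-(A5) hold with $L_1=1$ and $L_2=2$. If $w$ is obtained from $w^*$ by increasing $x_2$ by $\tau\in(0,1/8)$, the left side is $5\tau$ and the right side is $(4+8\tau)\tau<5\tau$. The proof above shows that [7, Theorem 2] nevertheless holds with its original constants.
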